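# Predictive Output Path Following without Terminal Conditions: Length-Independent Horizons for Small Progress Weights

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study nominal model predictive path-following control of constrained nonlinear systems with no terminal region and no end penalty. The timing law is an integrator chain of any order with bounded input, and the path parameter may only move forward. Suppose that the path consists of uniformly stabilizable rest points, and that the tracking cost is detectable, is locally bounded by a quadratic, and penalizes the path speed. We prove recursive feasibility and exponential convergence for horizons above a bound that does not depend on the length of the path, provided that the horizon times the mean slope of the progress penalty stays below a threshold. An example shows that such a threshold is necessary under these assumptions. For arbitrary positive quadratic weights, stabilizability of the end point and detectability with respect to it suffice. A sufficiently long horizon, which may now depend on the length, then gives exponential convergence from every state with finite infinite-horizon cost. Both sets of assumptions are verified for a robot.

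**Index Terms**—path following, nonlinear model predictive control, recursive feasibility, timing laws, detectability

## I. Introduction

Many motion tasks prescribe a curve but not the speed along it. Path-following controllers therefore choose the timing of the reference together with the input of the plant. This freedom can remove performance limits that arise in trajectory tracking [2]. Predictive controllers exploit it in the presence of constraints [1], [3], [4].

The basic convergence result for model predictive path-following control (MPFC) in output spaces is due to Faulwasser and Findeisen [1, Thm. 1]. It requires a controlled invariant terminal region that is reachable within the horizon, and an end penalty that decreases in this region. It yields asymptotic convergence of the path error and the path parameter. The same paper names two obstacles to dropping the terminal region. Forward motion is a state constraint and thus threatens recursive feasibility, and the internal dynamics might become unbounded.

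After the preliminary study [5], MPFC without terminal conditions was analyzed by means of cost controllability in [6], [7]. For set-point problems, this approach has been extended to semidefinite costs [8], [10], [11], state constraints [9], and weighted tails [12]. For quadratic costs it rests on a bound of the optimal value by a multiple of the squared distance to the target. In path following, this bound fails for timing laws of order at least two, even arbitrarily close to the end point (Proposition 1). Moreover, the controllability constant grows without bound with the length of the path (Remark 3).

Horizons that do not depend on the distance to the target are known for MPC with artificial set-points [13], also without terminal conditions [14], [15]. In those schemes the reference is a steady state that is constant over the horizon and is chosen anew at each step. It obeys no timing law and need not move forward.

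This paper analyzes the scheme of [1] with its terminal region and end penalty deleted and no constraint added. All results allow any order of the timing law.

- Theorem 1 gives a horizon bound independent of the path length, and exponential convergence of the state with a time constant that is affine in the length. It assumes uniformly stabilizable rest points along the path, a detectable tracking cost with quadratic bounds that penalizes the path speed, and a small progress weight. The progress penalty may be quadratic as in [1], or linear as in contouring control [3].
- Proposition 2 shows that the restriction on the weight is sharp up to a constant factor under these assumptions. In particular, a longer horizon can destroy convergence.
- Theorem 2 allows arbitrary weights, with a horizon that may depend on the length. For costs with quadratic bounds, a stabilizable end point, and detectability with respect to that point, it covers every initial state to which [1, Thm. 1] applies.

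To our knowledge, Theorem 1 is the first length-independent guarantee for MPFC of a general class of constrained nonlinear systems without terminal conditions. Our stabilizability and detectability assumptions are not implied by those of [1]. They replace the design of terminal conditions.

Three ideas in the proofs are borrowed: adding a storage function to the value function [8], [11], deducing feasibility from sublevel sets [9], and comparing a linear gain in progress with a quadratic cost of motion [13], [14]. The new ingredients are a braking lemma for monotone integrator chains and an estimate for the end of optimal predictions that do not come near the target.

Section II states the problem, and Section III contains the convergence results. Section IV constructs the motions used in the proofs and shows the limits of the results. Section V treats a robot.

### Notation

The Euclidean norm is $\|\cdot\|$, and $w^{(j)}$ is the $j$th time derivative of $w$. For a function $W$ of the state, $W(t)$ is its value along the trajectory under discussion. Inputs are measurable, and relations involving them hold almost everywhere.

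## II. Path-following Problems

The plant is

$$\dot x=f(x,u),\qquad y=h(x),\qquad x\in\mathcal X,\quad u\in\mathcal U. \tag{1}$$

Here $f$ is continuous and locally Lipschitz in $x$, $h$ is continuous, $\mathcal X$ is closed, and $\mathcal U$ is compact. The path is

$$\mathcal P=\{p(\theta)\mid \theta\in[\theta_0,\theta_1]\} \tag{2}$$

with $p$ continuous. We call $L=\theta_1-\theta_0>0$ its length. We write $d=\theta_1-\theta$ for the remaining distance and $e=h(x)-p(\theta)$ for the path error. The following problem is taken from [1].

**Problem 1 (Constrained output path following).** *Compute $u(t)$ and $\theta(t)$ such that:*

*i) $e(t)\to0$ as $t\to\infty$;*

*ii) $\dot\theta(t)\ge0$ and $\theta(t)\to\theta_1$;*

*iii) $x(t)\in\mathcal X$ and $u(t)\in\mathcal U$ for all $t\ge0$.*

The path parameter is generated by the timing law

$$\theta^{(r)}=v,\qquad v\in\mathcal V, \tag{3}$$

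where $r\ge1$ and $\mathcal V\subset\mathbb R$ is compact. Its state is $z=(\theta,\zeta)$ with $\zeta=(\dot\theta,\dots,\theta^{(r-1)})$. For $r=1$ the component $\zeta$ is absent.

A solution $(z,v)$ of (3) is an *admissible timing* if $\theta$ is nondecreasing and stays in $[\theta_0,\theta_1]$. An *admissible process* consists of an admissible timing and a solution of (1) that satisfies the constraints.

## III. Model Predictive Path-following Control

### A. Predictive Control Scheme

Fix a sampling time $\delta>0$ and a horizon $T=N\delta$ with $N\in\mathbb N$. At each time $t_k=k\delta$ the controller solves the optimal control problem (OCP)

$$V(x(t_k),z(t_k))=\min\int_0^T F(x,z,u,v)\,dt \tag{4}$$

over all admissible processes on $[0,T]$ that start at $(x(t_k),z(t_k))$. It applies the optimal $u$ and $v$ to (1) and (3) for the time $\delta$.

As in [1], the model is exact, and we assume that the minimum is attained whenever (4) is feasible. Any minimizer may be used.

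### B. Sufficient Convergence Conditions

A single constant $K\ge1$ collects all bounds.

**Assumption 1 (Stabilizable rest points).** *We have $[-1/K,1/K]\subset\mathcal V$. There are $K$-Lipschitz maps $x_s,u_s$ on $[\theta_0,\theta_1]$ with $h(x_s(\theta))=p(\theta)$ and the following property. For every fixed $\theta$ and every $x(0)\in\mathcal X$ with $\|x(0)-x_s(\theta)\|\le1/K$, some solution of (1) on $[0,\infty)$ satisfies the constraints and*

$$\|x(t)-x_s(\theta)\|+\|u(t)-u_s(\theta)\|\le K\exp(-t/K)\,\|x(0)-x_s(\theta)\|. \tag{5}$$

**Assumption 2 (Cost function).** *The cost is $F=\ell(x,z,u,v)+\varphi(d)$. The tracking cost $\ell$ is continuous and satisfies*

$$\frac{\dot\theta^2+v^2}{K}\le\ell\le K\big(\|x-x_s(\theta)\|^2+\|u-u_s(\theta)\|^2+\|\zeta\|^2+v^2\big), \tag{6}$$

*where the upper bound is required only if the three norms are at most $1/K$. The progress penalty satisfies $\varphi(L)>0$ and*

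$$s^2\varphi(d)\le\varphi(sd)\le s\varphi(d),\qquad s\in[0,1],\ d\in[0,L]. \tag{7}$$

**Assumption 3 (Detectability).** *There is a function $W(x,z)\ge\min\{\|x-x_s(\theta)\|^2,1\}/K$ such that every admissible process satisfies*

$$W(t)\le \exp\big(-(t-s)/K\big)W(s)+\int_s^t\ell\,d\tau,\qquad s\le t. \tag{8}$$

The controller uses neither $W$ nor the inputs in (5). Condition (7) holds for positive multiples of $d$, $d^2$ and $d^2/(1+d)$.

For the initial state $(x_0,z_0)$ define

$$M=W(x_0,z_0)+\inf\int_0^\infty\ell\,dt,\qquad \nu=\frac{T\varphi(L)}{L}, \tag{9}$$

where the infimum is over admissible processes starting at $(x_0,z_0)$. Thus $M$ measures the effort of coming to rest *anywhere* on the path, and it contains no cost for traversing the path. If $x_0=x_s(\theta(0))$ and $\zeta(0)=0$, then (5), (6) and (8), applied to the constant process, give $M=0$.

**Theorem 1 (Convergence with a length-independent horizon).** *Let Assumptions 1–3 hold. There are positive constants $T^\star,\nu^\star,c,\bar C$, depending only on $K$, $\delta$ and $r$, with the following property. If*

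$$T\ge T^\star(1+M)\qquad\text{and}\qquad \nu\le\nu^\star, \tag{10}$$

*then OCP (4) is feasible at every sampling time, and the MPFC scheme solves Problem 1. Moreover, $x(t)\to x_s(\theta_1)$, and the closed loop satisfies, for all $t\ge0$,*

$$W(t)+\varphi(d(t))\le\bar C(M+\nu L)\exp\Big(-\frac{c\,t}{T+L/\nu}\Big), \tag{11a}$$

$$W(t)\le\bar C(M+\nu^2T),\qquad \int_0^\infty\ell\,dt\le\bar C(M+\nu L). \tag{11b}$$

For example, let $\varphi$ be linear with slope at most $\nu^\star/T$. Then one horizon and one slope work for all paths with the same $K$ and the same bound on $M$, however long they are.

For the proof we measure time in units of $\delta$ and multiply $F$ and $W$ by a constant. This changes $K$, $M$ and $\nu$ only by factors depending on $K,\delta,r$. We may therefore assume

$$\delta=1,\qquad T=N,\qquad \ell\ge\dot\theta^2+v^2 .$$

Put $\kappa=1-\exp(-1/K)$. For an admissible process write

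$$W_j=W(j),\qquad d_j=d(j),\qquad a_j=\int_j^{j+1}\ell\,dt,\qquad b_j=W_j+a_j.$$

Then (8) and the Cauchy–Schwarz inequality give

$$W_{j+1}\le(1-\kappa)W_j+a_j,\qquad \sup_{[j,j+1]}W\le b_j,\qquad d_j-d_{j+1}\le\sqrt{a_j}. \tag{12}$$

We use two lemmas. They are proved in Section IV-B and in the Appendix, respectively.

**Lemma 1 (Stopping and advancing).** *There are $\varepsilon\in(0,1]$ and $C\ge1$, depending only on $K$ and $r$, with the following property. Let an admissible process on $[0,1]$ satisfy $b_0\le\varepsilon$. Let $n\ge1$ be real and $0\le\Delta\le\min\{d_0,\varepsilon n\}$. Then some admissible process on $[0,\infty)$ with the same initial state satisfies*

$$\int_0^\infty\ell\,dt\le C\Big(b_0+\frac{\Delta^2}{n}\Big),\qquad d(t)\le d_0-\Delta\quad\text{for }t\ge n+1. \tag{13}$$

**Lemma 2 (End of the prediction).** *Let $\gamma\ge1$. There are $\rho\in(0,1)$ and $C_1$, depending only on $\kappa$ and $\gamma$, with the following property. Let $N\ge4$ and $\mu\ge0$, and let nonnegative numbers $Y_j,b_j$ satisfy, for $0\le j\le N-2$,*

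$$Y_{j+1}\le Y_j-\kappa b_j,\qquad b_j\le\varepsilon\ \Rightarrow\ Y_j\le\gamma b_j+\mu(N-j)^3. \tag{14}$$

*If $6\mu N^2\le\kappa\varepsilon$ and $Y_0\le\kappa\varepsilon N/8$, then $Y_{N-1}\le\rho^NY_0+C_1\mu$.*

*Proof of Theorem 1.* All constants below depend only on $K$ and $r$. The phrases "$N$ large" and "$\nu$ small" refer to finitely many thresholds formed from these constants, which determine $T^\star$ and $\nu^\star$.

Let $\lambda(d)=\varphi(d)/d$ and $\lambda(0)=0$. By (7), $\lambda$ is nondecreasing, so $N\lambda(d)\le\nu$. Also by (7),

$$\lambda(d)(d-d')\le\varphi(d)-\varphi(d')\le2\lambda(d)(d-d'),\qquad 0\le d'\le d. \tag{15}$$

Define the following functions of the state:

$$\Lambda=V+\varphi(d)+\frac W4,\qquad H=\Lambda-(N+1)\varphi(d),\qquad \Gamma=\min\Big\{\varphi(d),\frac{\lambda(d)^2N^2}{16C}\Big\}.$$

The function $\Lambda$ will decrease, but its size depends on $L$. Feasibility will instead come from a bound on $H$.

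Since $\varphi(d)$ does not increase along admissible processes, the OCP is initially feasible with $H\le M$. In Steps 1–3 we consider any state at which the OCP is feasible and $H\le M+1$. Indices refer to an optimal prediction from this state, $\lambda$ stands for $\lambda(d_0)$, and the superscript $+$ denotes values at the next sampling time.

*Step 1 (Recursive feasibility).* Put

$$S_j=\int_j^N\ell\,dt,\qquad R_j=\int_j^N\big(\varphi(d_j)-\varphi(d(t))\big)dt,\qquad Y_j=W_j+2S_j .$$

By (12), $Y_{j+1}\le Y_j-\kappa b_j$. By (15) and Young's inequality,

$$R_j\le2\lambda\int_j^N(N-t)\dot\theta\,dt\le\tfrac12S_j+\tfrac23\lambda^2(N-j)^3. \tag{16}$$

Suppose $b_j\le\varepsilon$. Optimality allows us to compare the prediction after time $j$ with the process of Lemma 1 for $\Delta=0$. This gives $S_j-R_j\le Cb_j$. Also, $H=S_0-R_0+W_0/4$ by definition. With (16) we obtain

$$b_j\le\varepsilon\ \Rightarrow\ Y_j\le5Cb_j+3\lambda^2(N-j)^3, \tag{17a}$$

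$$Y_0\le4H+3\nu^2N, \tag{17b}$$

$$b_0\le\varepsilon\ \Rightarrow\ H\le2Cb_0. \tag{17c}$$

By (17b) and (10), $Y_0\le\kappa\varepsilon N/8\le N$ for $T^\star$ large and $\nu$ small. Lemma 2 applies with $\gamma=5C$ and $\mu=3\lambda^2$, because $6\mu N^2\le18\nu^2$. Hence, for $N$ large and $\nu$ small,

$$b_{N-1}\le Y_{N-1}\le\rho^NY_0+3C_1\lambda^2\le N\rho^N+3C_1\nu^2\le\varepsilon. \tag{18}$$

Follow the prediction on $[1,N-1]$, and continue on $[N-1,N+1]$ with the process of Lemma 1 for $\Delta=0$. This is feasible for the next OCP.

*Step 2 (Decrease of $\Lambda$).* The candidate just constructed and the monotonicity of $\varphi(d(t))$ give

$$V^+\le\int_1^{N-1}F\,dt+Cb_{N-1}+2\varphi(d_{N-1}),$$

$$V\ge\int_1^{N-1}F\,dt+a_0+\varphi(d_1)+\varphi(d_N).$$

Together with (12), this yields

$$\Lambda^+-\Lambda\le-\tfrac\kappa4b_0-G+E, \tag{19}$$

where

$$G=\varphi(d_0)-\varphi(d_N)\ge0,\qquad E=Cb_{N-1}+2\big(\varphi(d_{N-1})-\varphi(d_N)\big).$$

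By (12), (15) and (18), there is a constant $C_2$ with

$$E\le Cb_{N-1}+4\lambda\sqrt{b_{N-1}}\le C_2(\rho^NY_0+\lambda^2). \tag{20}$$

We claim that

$$\Lambda^+-\Lambda\le-\tfrac\kappa8b_0-\tfrac18\Gamma. \tag{21}$$

If $b_0>\varepsilon$, this follows from (19), since $E+\Gamma/8\le C_2(N\rho^N+\nu^2)+\nu^2\le\kappa\varepsilon/8$ for $N$ large and $\nu$ small.

Now let $b_0\le\varepsilon$. Apply Lemma 1 with

$$n=N/4,\qquad \Delta=\min\{d_0,\lambda N^2/(16C)\}.$$

This is allowed, since $\Delta/n\le\nu\le\varepsilon$ for $\nu$ small. Note that $\Gamma=\lambda\Delta$. By (15), the comparison process has $\varphi(d)\le\varphi(d_0)-\lambda\Delta$ on $[N/2,N]$. Therefore

$$N\varphi(d_N)\le V\le Cb_0+\frac{4C\Delta^2}{N}+N\varphi(d_0)-\frac N2\lambda\Delta .$$

As $4C\Delta/N^2\le\lambda/4$, we get, for $N$ large,

$$G\ge\frac\Gamma4-\frac{Cb_0}{N}\ge\frac\Gamma4-\frac{\kappa b_0}{16}.$$

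For (21) it thus remains to prove

$$E\le\tfrac\kappa{16}b_0+\tfrac18\Gamma. \tag{22}$$

We take $N^2\ge256CC_2$ and distinguish two cases.

*Case a: $d_0\ge16C_2\lambda$.* Then $\Delta\ge16C_2\lambda$, so $\Gamma\ge16C_2\lambda^2$. By (20) and (17a), for $N$ large,

$$E\le5CC_2\rho^Nb_0+C_2(1+3N^3\rho^N)\lambda^2\le\tfrac\kappa{16}b_0+2C_2\lambda^2 .$$

This proves (22).

*Case b: $d_0<16C_2\lambda$.* Then $\Delta=d_0$. For $\nu$ small we have $d_0\le\varepsilon$ and $\varphi(d_0)=\Gamma\le\nu^2\le1$. Moreover $d_0^2\le16C_2\varphi(d_0)$, so (7) gives $d^2\le16C_2\varphi(d)$ for all $d\le d_0$. Put

$$b_j'=b_j+\varphi(d_j),\qquad Y_j'=W_j+\varphi(d_j)+2\int_j^NF\,dt .$$

Since $\int_j^{j+1}F\,dt\ge a_j+\varphi(d_{j+1})$, (12) gives $Y_{j+1}'\le Y_j'-\kappa b_j'$. If $b_j\le\varepsilon$, then optimality and Lemma 1 with $n=1$ and $\Delta=d_j$ yield

$$\int_j^NF\,dt\le C(b_j+d_j^2)+2\varphi(d_j).$$

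In that case $Y_j'\le\gamma'b_j'$ with $\gamma'=5+2C+32CC_2$. In particular, $Y_0'\le\gamma'(b_0+\Gamma)\le2\gamma'$.

For $N$ large, Lemma 2 applies to $Y_j',b_j'$ with $\mu=0$. It gives a constant $\rho'<1$ such that

$$E\le2Cb_{N-1}'\le2CY'_{N-1}\le2C\gamma'(\rho')^N(b_0+\Gamma).$$

For $N$ large this proves (22), and hence (21).

*Step 3 (Invariance of the bound on $H$).* By (21), (15) and (12),

$$H^+-H\le-\tfrac\kappa8b_0+(N+1)\big(\varphi(d_0)-\varphi(d_1)\big)\le-\tfrac\kappa8b_0+4\nu\sqrt{b_0}.$$

If $\sqrt{b_0}\ge32\nu/\kappa$, then $H^+\le H$. Otherwise $b_0\le\varepsilon$ for $\nu$ small, and (17c) gives

$$H^+\le2Cb_0+4\nu\sqrt{b_0}\le C_3\nu^2$$

with a constant $C_3$. We take $C_3\nu^2\le1$. By induction, Steps 1–3 apply at every sampling time, and

$$H\le\max\{M,C_3\nu^2\} \tag{23}$$

throughout. The closed loop is an admissible process, so it satisfies the constraints and moves forward.

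*Step 4 (Convergence).* If $b_0>\varepsilon$, then $H\le(M+1)b_0/\varepsilon$. Together with (17c) and (10), this shows that $H\le Nb_0$ always holds for $T^\star$ large. Thus

$$\Lambda\le2N\big(b_0+\varphi(d_0)\big).$$

By (7), $\lambda(d)^2\ge\varphi(d)\varphi(L)/L^2$, and so $\Gamma\ge\varphi(d_0)\min\{1,\nu N/(16CL)\}$. Inserting both bounds into (21) gives

$$\Lambda^+\le\Big(1-\frac{\kappa}{256C}\cdot\frac1{N+L/\nu}\Big)\Lambda .$$

Initially, $\Lambda\le M+(N+1)\varphi(L)\le M+2\nu L$. On each sampling interval we have $\varphi(d(t))\le\Lambda$ and, by (12) and (21), $W(t)\le b_0\le8\Lambda/\kappa$. This proves (11a).

The first bound in (11b) follows from $W(t)\le b_0\le Y_0$, (17b) and (23). The second follows by summing (21).

Finally, (11a), (7) and Assumption 3 give $d\to0$ and $x\to x_s(\theta_1)$. By continuity of $h$ and $p$, also $e\to0$. ∎

**Remark 1 (Checking the assumptions).** Let $f$ be $\mathcal C^1$, and let the rest points lie in the interior of $\mathcal X\times\mathcal U$ and have stabilizable linearizations. Then (5) follows from local linear feedbacks and compactness.

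Assumption 3 can be enforced through the cost. Suppose that $\ell\ge\|x-x_s\|^2+\|u-u_s\|^2+\dot\theta^2$, and that $f$ is Lipschitz for $\|x-x_s\|\le1$ and $u\in\mathcal U$. Then both $\min\{\|x-x_s\|^2,1\}$ and its derivative are bounded by a multiple of $\ell$. A small multiple of this function serves as $W$.

**Remark 2 (Non-minimum-phase plants).** Consider a detectable linear plant $(A_p,B_p,C_p)$ that satisfies Assumption 1, with $\ell=\|e\|^2+\|u-u_s\|^2+\dot\theta^2+v^2$. Choose $G_p$ such that $A_p-G_pC_p$ is Hurwitz. Then $\xi=x-x_s(\theta)$ obeys

$$\dot\xi=(A_p-G_pC_p)\xi+G_pe+B_p(u-u_s)-\tfrac{d}{dt}x_s(\theta).$$

The last three terms are $O(\sqrt\ell)$. A quadratic Lyapunov function of $A_p-G_pC_p$ therefore provides $W$, even if the zero dynamics are unstable.

For $M=0$, (11b) shows that $\int_0^\infty\|e\|^2dt\to0$ as the progress weight tends to zero at a fixed horizon. This is a constrained, receding-horizon counterpart of the effect found in [2].

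### C. Extension to Arbitrary Weights

If the horizon may depend on the path, we need neither a small weight, nor rest points along the path, nor a penalty on $\dot\theta$.

**Assumption 4 (Conditions at the end point).** *We have $[-1/K,1/K]\subset\mathcal V$. There is a pair $(x_e,u_e)$ with $h(x_e)=p(\theta_1)$ such that property (5), and Assumption 3 with $F$ in place of $\ell$, hold for the constant maps $x_s\equiv x_e$, $u_s\equiv u_e$. The cost $F$ is continuous and satisfies*

$$\frac{d^2+v^2}{K}\le F\le K\big(\|x-x_e\|^2+\|u-u_e\|^2+d^2+\|\zeta\|^2+v^2\big),$$

*where the upper bound is required only if $d$ and the three norms are at most $1/K$.*

Let $J_\infty$ be the infimum of $\int_0^\infty F\,dt$ over admissible processes starting at $(x_0,z_0)$. Put $M_F=W(x_0,z_0)+J_\infty$.

**Theorem 2 (Convergence for arbitrary weights).** *Let Assumption 4 hold and $J_\infty<\infty$. There are positive constants $T^\star,c,\bar C$, depending only on $K,\delta,r$, such that for $T\ge T^\star(1+M_F)$ the MPFC scheme is recursively feasible and solves Problem 1. The closed loop satisfies*

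$$W(t)+d(t)^2+\|\zeta(t)\|^2\le\bar CM_F\exp\Big(-\frac{c\,t}{1+M_F}\Big),$$

$$\int_0^\infty F\,dt\le J_\infty+\bar CM_F\exp(-cT).$$

*Proof.* Normalize to $\delta=1$, and define $a_j,b_j$ with $F$ in place of $\ell$. We use the standard interpolation inequality

$$\max_{i<n}\sup_{[0,1]}|w^{(i)}|\le A_n\Big(\int_0^1w^2+(w^{(n)})^2\,dt\Big)^{1/2}, \tag{24}$$

valid whenever $w^{(n-1)}$ is absolutely continuous. Applied to $d$ with $n=r$, it bounds $d^2+\|\zeta\|^2$ on $[j,j+1]$ by a multiple of $b_j$. Hence $\int_j^{j+1}(\dot\theta^2+v^2)dt$ is also bounded by a multiple of $b_j$.

For small $b_j$ we can therefore carry out the construction of Section IV-B with constant $x_s,u_s$, with $n=1$ and with $\Delta=d_j$. The additional term $d^2$ in the upper bound on $F$ contributes at most $2Kd_j^2$. Thus there are new constants $\varepsilon\le1\le C$ such that, if $b_j\le\varepsilon$, the state at time $j$ has an admissible continuation with total cost at most $Cb_j$.

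Consider a state with $Y:=W+2V\le2M_F$. The initial state has this property. Along an optimal prediction, $Y_j=W_j+2\int_j^NF\,dt$ satisfies (14) with $\gamma=3C$ and $\mu=0$. For $T^\star$ large, Lemma 2 gives $b_{N-1}\le\rho^NY\le\varepsilon$. Using the continuation from time $N-1$, we see that the next OCP is feasible and

$$V^+\le V-a_0+C\rho^NY,\qquad Y^+\le Y-\kappa b_0+2C\rho^NY. \tag{25}$$

Moreover,

$$b_0\ge\min\Big\{\varepsilon,\frac{Y}{3C}\Big\}\ge\frac{\varepsilon Y}{3C(1+M_F)}.$$

Since $(1+M_F)\rho^N\le N\rho^N$, we obtain, for $T^\star$ large,

$$Y^+\le\Big(1-\frac{\kappa\varepsilon}{6C(1+M_F)}\Big)Y.$$

This closes the induction. The first estimate follows from $b_0\le Y$, (12) and (24). It gives $x\to x_e$ and $d\to0$, and hence $e\to0$. Summing the first inequality in (25) bounds the closed-loop cost by $J_\infty$ plus a constant times $N\rho^NM_F$. This proves the second estimate. ∎

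Without $J_\infty<\infty$, no controller achieves finite cost. The conditions of [1, Thm. 1] imply $J_\infty<\infty$: apply an initially feasible input and then the terminal controls, whose cost is bounded by the end penalty. Under Assumption 4, every initial state certified by that theorem, for any terminal region and end penalty, is therefore covered by Theorem 2.

## IV. Design of Comparison Motions and Limits of the Conditions

### A. Braking the Timing Law

A small timing state can be expensive to stop, because $\theta$ may neither reverse nor overshoot.

**Proposition 1 (Failure of quadratic cost controllability).** *Let $r\ge2$, $[-1/K,1/K]\subset\mathcal V$ and $F\ge v^2/K$. For small $s>0$ there are timing states with $\|(d,\zeta)\|=O(s)$ that can be steered admissibly to $(\theta_1,0)$, but for which $V\ge c_rs$, whatever the plant state. Here $c_r>0$ depends only on $K$ and $r$.*

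*Proof.* Let $2s\le T$. Take the initial state of the timing $d(t)=\max\{s-t,0\}^r/(K\,r!)$, which is admissible for small $s$. Its Taylor polynomial of degree $r-1$ at $0$ is

$$P(t)=\frac{(s-t)^r-(-t)^r}{K\,r!}.$$

Hence $|P(2s)|=(2^r-1)d(0)\ge3d(0)$. Every admissible timing from this state has $0\le d(2s)\le d(0)$. Taylor's formula gives

$$2d(0)\le|d(2s)-P(2s)|\le(2s)^{r-1/2}\Big(\int_0^{2s}v^2dt\Big)^{1/2}.$$

Since $d(0)=s^r/(K\,r!)$, the claim follows. ∎

**Remark 3 (Dependence on the length).** Under Assumptions 1 and 2, start at rest at $\theta_0$, where the minimal stage cost is $\varphi(L)$. Covering the first half of the path in time $t$ costs at least $L^2/(4Kt)+t\varphi(L)/4$. Not covering it costs at least $T\varphi(L)/4$. Hence

$$\sup_T\frac{V}{\varphi(L)}\ge\frac{L}{2\sqrt{K\varphi(L)}}.$$

For every $r$, this is unbounded as $L\to\infty$ if the mean slope $\varphi(L)/L$ is bounded.

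In view of Proposition 1, we bound the braking effort by the cost of one admissible continuation rather than by the size of the state.

**Lemma 3 (Braking).** *Let $[-1/K,1/K]\subset\mathcal V$. There are $\eta_0,A>0$, depending only on $K$ and $r$, with the following property. Let $\theta$ be an admissible timing on $[0,1]$ with*

$$\eta^2:=\int_0^1(\dot\theta^2+v^2)\,dt\le\eta_0^2.$$

*Then some admissible timing $\tilde\theta$ on $[0,1]$ with the same initial state satisfies*

$$\tilde\zeta(1)=0,\qquad \sup_{[0,1]}\big(\dot{\tilde\theta}+\|\tilde\zeta\|\big)\le A\eta,\qquad \int_0^1\tilde v^2dt\le A\eta^2 .$$

*Proof.* If $r=1$ or $\eta=0$, keep $\theta$ constant. Otherwise put $n=r-1$ and $w=\dot\theta\ge0$, so that $w^{(n)}=v$. By (24), $|w^{(j)}|\le A_n\eta$ for $j<n$. We follow $w$ up to a suitable time and cut it off there.

*Step 1 (Choice of time).* Let $s$ maximize $\int_0^t|v|\,d\tau-2\eta t$ over $t\in[0,1]$. The maximum is nonnegative and $\int_0^1|v|\,d\tau\le\eta$, so $s\le1/2$. Maximality also gives

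$$\int_s^t|v|\,d\tau\le2\eta(t-s),\qquad t\in[s,1]. \tag{26}$$

If $\zeta(s)=0$, continue from time $s$ with $\tilde v=0$, and the proof is complete.

*Step 2 (Choice of scale).* By equivalence of norms there is $c_0\in(0,1/4]$, depending only on $n$, such that every polynomial $P$ of degree less than $n$ with $\max_{j<n}|P^{(j)}(0)|=1$ satisfies $\max_{[0,1/2]}|P|\ge4c_0$. Put

$$B=\max\{2^nA_n,\,2/c_0\},\qquad m(\sigma)=\max_{j<n}|w^{(j)}(s)|\sigma^j .$$

The ratio $m(\sigma)/\sigma^n$ is continuous, tends to infinity as $\sigma\to0$, and is at most $B\eta$ at $\sigma=1/2$. Choose $\sigma\in(0,1/2]$ with $m(\sigma)=B\eta\sigma^n$, and define

$$\omega(\tau)=\frac{w(s+\sigma\tau)}{m(\sigma)},\qquad \tau\in[0,1].$$

Then $\omega\ge0$ and $\max_{j<n}|\omega^{(j)}(0)|=1$. By (26), $\int_0^1|\omega^{(n)}|\,d\tau\le2/B\le c_0$.

Let $P$ be the Taylor polynomial of $\omega$ of degree $n-1$ at $0$. On $[0,1]$ we have $|\omega^{(j)}-P^{(j)}|\le c_0$, and hence $|\omega^{(j)}|\le3$, for $j<n$. Since $P\ge-c_0$, there is $\tau_*\in[0,1/2]$ with $P(\tau_*)\ge4c_0$. Thus $\omega(\tau_*)\ge3c_0$.

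*Step 3 (Cut-off).* Let $Q$ be the Taylor polynomial of $\omega$ of degree $n-1$ at $\tau_*$. On $[\tau_*,1]$ we have $|Q-\omega|\le c_0$ and $|Q^{(j)}|\le9$ for all $j\ge0$. On $I=[\tau_*,\tau_*+c_0/9]$ it follows that $Q\ge2c_0$ and $\omega\ge c_0$.

Fix a smooth function $\chi:[0,\infty)\to[0,1]$ that equals $1$ near $0$ and vanishes beyond $c_0^2/81$. Put $\tilde\omega(\tau)=\chi(\tau-\tau_*)Q(\tau)$ for $\tau\ge\tau_*$. Then $\tilde\omega\ge0$, and its derivatives of order less than $n$ agree with those of $\omega$ at $\tau_*$. Furthermore,

$$\int_{\tau_*}^\infty\tilde\omega\,d\tau\le\frac{c_0^2}{9}\le\int_I\omega\,d\tau. \tag{27}$$

Let $\tilde w=w$ up to time $s+\sigma\tau_*$, and $\tilde w(t)=m(\sigma)\tilde\omega((t-s)/\sigma)$ afterwards. Let $\tilde\theta$ be its integral with $\tilde\theta(0)=\theta(0)$. This timing is nondecreasing and is at rest at $t=1$. By (27), $\tilde\theta(1)\le\theta(1)\le\theta_1$.

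The derivatives of $\tilde\omega$ up to order $n$ are bounded by a constant $A'$ that depends only on $n$. After the switch we therefore have

$$|\tilde w^{(j)}|\le A'B\eta\,\sigma^{n-j}\le A'B\eta,\qquad 0\le j\le n.$$

So $\tilde v\in\mathcal V$ if $\eta\le\eta_0:=1/(KA'B)$, and the stated bounds follow. ∎

### B. Stopping and Advancing the Plant

*Proof of Lemma 1.* The symbol $\lesssim$ means "at most a constant times", with a constant that depends only on $K$ and $r$.

We first construct the timing. For $\varepsilon\le\eta_0^2$, use Lemma 3 on $[0,1]$. Fix a smooth nondecreasing function $\psi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. For $t\ge1$ put

$$\theta(t)=\tilde\theta(1)+\min\{\Delta,\theta_1-\tilde\theta(1)\}\,\psi\big((t-1)/n\big).$$

Then $d(t)\le d_0-\Delta$ for $t\ge n+1$. Since $n\ge1$, the whole timing satisfies

$$\sup_{t\ge0}(\dot\theta+\|\zeta\|)\lesssim\sqrt\varepsilon,\qquad \int_0^\infty(\dot\theta^2+\|\zeta\|^2+v^2)\,dt\lesssim b_0+\frac{\Delta^2}{n}. \tag{28}$$

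For $t\ge1$ we have $|v|\lesssim\varepsilon$, so the timing is admissible for small $\varepsilon$.

Next we construct the plant input. Choose $\tau>0$ with $K\exp(-\tau/K)=1/2$. On $[i\tau,(i+1)\tau)$ apply the input from (5) for the rest point with parameter $\theta(i\tau)$. Put

$$\xi_i=\|x(i\tau)-x_s(\theta(i\tau))\|,\qquad \Delta_i=\theta((i+1)\tau)-\theta(i\tau).$$

For $\varepsilon<1/K$, Assumption 3 gives $\xi_0^2\le Kb_0$. As long as $\xi_i\le1/K$, we have $\xi_{i+1}\le\xi_i/2+K\Delta_i$. By induction,

$$\xi_i\le\xi_0+2K\sup_j\Delta_j\lesssim\sqrt\varepsilon.$$

For small $\varepsilon$, the construction thus continues for all $i$ and respects the constraints. From $\xi_{i+1}^2\le\xi_i^2/2+2K^2\Delta_i^2$ we get

$$\sum_i\xi_i^2\le2\xi_0^2+4K^2\sum_i\Delta_i^2,\qquad \sum_i\Delta_i^2\le\tau\int_0^\infty\dot\theta^2dt .$$

On the $i$th interval,

$$\|x-x_s(\theta)\|+\|u-u_s(\theta)\|\le K\xi_i+2K\Delta_i.$$

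For small $\varepsilon$, the upper bound in (6) therefore applies at all times. Integrating it and using (28) proves (13). ∎

### C. Necessity of the Bound on the Progress Weight

Consider

$$\dot x=u,\quad y=x,\quad p(\theta)=\theta,\quad r=1,$$

$$\mathcal X=[\theta_0-1,\theta_1+1],\quad \mathcal U=[-1,1],\quad \mathcal V=[-12,12],$$

with $\ell=\min\{e^2,1\}+u^2+v^2$ and $\varphi(d)=\lambda d$, where $\lambda>0$. Start at $x=\theta=\theta_0$.

Assumptions 1–3 hold with $K=3$ for every $L$. Indeed, $u=\theta-x$ gives (5). The function $W=\min\{e^2,1\}/3$ satisfies $\dot W\le-W+\ell$, because $2e(u-v)\le2e^2+u^2+v^2$. Here $M=0$ and $\nu=\lambda T$.

**Proposition 2 (Large $\nu$ destroys convergence).** *In this example, if $\nu\ge146$ and $L\ge22T+2$, then the closed loop has $|e(t)|>1$ for all sufficiently large $t$.*

*Proof.* The OCP is always feasible, with $u=v=0$. In this proof $V_k$ and $d_k$ are closed-loop values at $t_k$, and $\bar d_k$ is the remaining distance at the end of the $k$th prediction. Since $v\le12$,

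$$V_k\ge\nu d_k-6\nu T. \tag{29}$$

If $d_k\ge12T$, the candidate $u=0$, $v=12$ gives

$$T\lambda\bar d_k\le V_k\le\nu d_k-6\nu T+145T. \tag{30}$$

Shift the prediction and append $u=v=0$. By (30), for $d_k\ge12T$,

$$\begin{aligned}V_{k+1}-V_k&\le-\delta\lambda d_{k+1}+\delta(1+\lambda\bar d_k)\\&\le\delta\lambda(d_k-d_{k+1})-\delta(6\nu-146)\\&\le\nu(d_k-d_{k+1})-5\nu\delta .\end{aligned}$$

Suppose $d_k\ge12T$ for all $k<n$. Summation gives $V_n-V_0\le\nu L-5\nu t_n$. On the other hand, (29) and (30) give $V_n-V_0\ge-\nu L-\nu T$. Hence $t_n\le(2L+T)/5$.

There is thus a first index $n$ with $d_n<12T$, and it obeys this bound. Since $|u|\le1$,

$$\theta(t_n)-x(t_n)>L-12T-\frac{2L+T}{5}>T+1.$$

Every admissible prediction from this state has $|e|>1$ throughout, so the optimal input is $u=0$. As $\theta$ cannot decrease, the same holds at all later sampling times. ∎

The second condition in (10) can therefore be improved at most by a constant factor. For a fixed small $\lambda$ and a long path, the example converges for $T^\star\le T\le\nu^\star/\lambda$ and fails for $146/\lambda\le T\le(L-2)/22$.

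**Remark 4 (Trivial end penalties).** In this example every state of the compact set $\mathcal X\times[\theta_0,\theta_1]$ can be brought to the end point within time $L+1$, after which the cost is zero. This set is thus a terminal region with exponentially decaying cost, and it imposes no additional constraint. Such a region does not by itself justify a zero end penalty, so the conclusion of [1, Prop. 1] fails here, for a first-order timing law. This does not affect [1, Thm. 1].

## V. Example: Fully Actuated Robot

The two-link robot of [1] is

$$B(q)\ddot q+C_r(q,\dot q)\dot q+g(q)=u,\qquad y=q,$$

with box constraints on $u$ and $\dot q$. The matrices $B$ and $B^{-1}$ are bounded, and $C_r$ is bounded on $\mathcal X$. The gravity term $g$ is globally Lipschitz, and its components are at most $1030.1$ Nm in modulus, against an input bound of $4000$ Nm. We take $\mathcal V=[-50,50]$ as in [1].

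### A. Paths of Arbitrary Length

Let $p$ be any path with a given Lipschitz constant. Corners are allowed. Put $x_s=(p(\theta),0)$, $u_s=g(p(\theta))$ and

$$\ell=\|e\|^2+\|u-u_s(\theta)\|^2+\dot\theta^2+v^2 .$$

Then (6) holds. For fixed $\theta$, the feedback $u=g(q)+C_r\dot q-B(q)(e+2\dot q)$ gives $\ddot e+2\dot e+e=0$. Hence (5) holds uniformly in $\theta$.

The joint velocity is not penalized, so Assumption 3 needs a proof. On $\mathcal X$ there is a constant $A$ with

$$\|\ddot q\|\le A\big(\|\dot q\|+\|e\|+\|u-u_s\|\big).$$

Put $\omega=\dot q-(A+1)e$. Using $\|\frac d{dt}p(\theta)\|=O(\dot\theta)$, we find a constant $A'$ such that

$$\omega^T\dot\omega\le-\|\omega\|^2+A'\|\omega\|\sqrt\ell,\qquad e^T\dot e\le A'\big(\|\omega\|\sqrt\ell+\ell\big).$$

By Young's inequality, $\tilde W=\|\omega\|^2+\|e\|^2$ satisfies $\dot{\tilde W}\le-\tilde W+A''\ell$ for a constant $A''$. Thus $W=\tilde W/A''$ satisfies Assumption 3. None of these constants depends on $L$.

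Suppose that the robot and the timing law start at rest, with $\|e(0)\|\le D$. Moving slowly along a straight line in joint space, with $\theta$ fixed, bounds $M$ in terms of $D$. By Theorem 1, one horizon and one sufficiently small linear progress penalty solve Problem 1 for all these initial states and all paths with the given Lipschitz constant.

### B. The Original Cost Function

The cost in [1] uses $r=2$. It is a positive definite quadratic form in $(e,\dot e,d,u-u_e,v)$, where $u_e=g(p(\theta_1))$. With $x_e=(p(\theta_1),0)$, it satisfies the two bounds on $F$ in Assumption 4.

Since $\|q-p(\theta_1)\|=O(\|e\|+d)$, the construction above, with $q-p(\theta_1)$ in place of $e$, provides $W$. A slow motion to the end point shows that $J_\infty<\infty$ for every initial state at rest.

By Theorem 2, the controller with the original weights converges exponentially without its terminal region, once the horizon is long enough. We do not claim that the horizon simulated in [1] meets this bound.

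## VI. Conclusions

Under uniform stabilizability along the path and a detectable tracking cost that penalizes the path speed, MPFC converges without terminal conditions for a horizon independent of the path length. This holds for timing laws of any order, with the state, input and forward-motion constraints retained. The mean slope of the progress penalty must be of order at most $1/T$, and in general this cannot be avoided.

For arbitrary quadratic weights, stabilizability and detectability with respect to the end point suffice, with a horizon that grows with the infinite-horizon cost. The constants in both results are conservative. Velocity assignment and plant-model mismatch have not been treated.

## Appendix: Proof of Lemma 2

Put $\alpha=\kappa/\gamma\in(0,1)$, $\beta=\kappa\varepsilon$ and $Z_j=Y_j-\mu(N-j)^3$. By (14), $\kappa b_j\ge\min\{\beta,\alpha Z_j\}$. Hence

$$Z_{j+1}\le Z_j-\min\{\beta,\alpha Z_j\}+3\mu(N-j)^2 .$$

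Define $P_0=0$ and $P_{j+1}=(1-\alpha)P_j+3\mu(N-j)^2$. Then $0\le\alpha P_j\le3\mu N^2\le\beta/2$. The differences $D_j=Z_j-P_j$ satisfy

$$D_{j+1}\le D_j-\min\{\beta-\alpha P_j,\ \alpha D_j\}\le\Phi(D_j),$$

where $\Phi(s)=\max\{s-\beta/2,(1-\alpha)s\}$.

The map $\Phi$ is increasing, and $D_0\le Y_0$. So $D_{N-1}$ is at most the $(N-1)$th iterate of $\Phi$ at $Y_0$. These iterates are nonnegative and nonincreasing. At most $2Y_0/\beta\le N/4$ of the steps subtract $\beta/2$. The others, at least $N-1-N/4\ge N/2$ in number, multiply by $1-\alpha$. Thus $D_{N-1}\le\rho^NY_0$ with $\rho=\sqrt{1-\alpha}$.

Finally,

$$Y_{N-1}=D_{N-1}+P_{N-1}+\mu\le\rho^NY_0+\mu\Big(1+3\sum_{i\ge0}(1-\alpha)^i(i+2)^2\Big).\qquad∎$$
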